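# A short proof of the backward law of the iterated logarithm for e-flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of Vovk's backward law of the iterated logarithm for bounded e-flows, which controls the time averages of conformal e-values. The law is obtained with its optimal constant and under its original assumptions. The largest backward sum is the final value of an adapted recursion, and the hyperbolic cosine of this recursion can be bounded one step at a time using only convexity and Taylor's formula. No martingale inequalities, stopping times, or couplings are needed.

## 1 Introduction

In the online mode, a conformal e-predictor assigns an e-value to the true label of each new observation. These e-values are dependent, but Vovk [13] showed that their time averages behave well: for a predictor bounded by $C>1$, the sum of the first $N$ e-values exceeds $N$ by at most $(1+o(1))\sqrt{2(C-1)N\ln\ln N}$ almost surely. This is a special case of his backward law of the iterated logarithm for e-flows [13, Appendix A, Proposition 18]. No statement in [13] is labelled a theorem. We regard this law as the main one, since it has the most substantial proof and gives the sharpest asymptotic guarantee in that paper.

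The difficulty is the direction of time. Each e-value has expectation at most 1 given the *later* ones, so the centred partial sums need not form a supermartingale in either direction. The proof in [13] writes each partial sum as a longer sum minus a remainder, and bounds the former from above and the latter from below. The lower bound requires a preliminary reduction, by coupling, to conditional expectations equal to 1. Both bounds then come from Stout's exponential supermartingale combined with the inequalities of Bhatia–Davis and Ville.

The closest other argument that I know is due to Kumar and Tripathi [6, Proposition 4.1]. They use the same decomposition and quote Freedman's maximal inequality for each of its two parts. Earlier, Cuny and Merlevède [1, Theorem 2.3] obtained a strong invariance principle for such sums by Skorokhod embedding. Both results allow more general increments, but as stated they require exact centring and asymptotically deterministic sums of conditional variances. E-flows need have neither property.

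Our proof does not use the decomposition. It estimates the maximum of the backward sums directly, through Lindley's recursion for the waiting time in a queue [7]. The ingredients are classical. The same recursion underlies Garsia's proof of the maximal ergodic theorem [2] and the maximal inequalities of Newman and Wright [8] and Shao [12] for positively and negatively associated variables. The positive part in the recursion is removed by an even function, as is done with the square in [5, 8]. Bounding a convex function by its chord is Hoeffding's device [3], and Pinelis [9] used the hyperbolic cosine to obtain exponential bounds for martingales. The contribution of this paper is to notice that the recursion runs in the right direction for e-flows, and that these devices together give the optimal constant in a few lines.

We give the definitions in Sect. 2, state and prove the law in Sect. 3, and apply it to conformal e-prediction in Sect. 4. Section 5 concludes. The optimality of the constant is a classical fact about coin tossing, quoted in [13] and proved here in Appendix A. Appendix B, which is independent of the rest, shortens the proof of the efficiency result of [13].

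## 2 E-flows and conformal e-predictors

We follow the terminology of [13]. Let $(\mathcal G_n)_{n\in\mathbb Z}$ be an increasing family of $\sigma$-algebras, and let each $\xi_n$ be a nonnegative $\mathcal G_n$-measurable random variable. We call $(\xi_n,\mathcal G_n)$ an *e-flow* if
$$
\mathbb E(\xi_n\mid\mathcal G_{n-1})\le1\qquad\text{for all }n\in\mathbb Z,
$$
and an *exact* e-flow if equality always holds. Its backward sums and their maxima are
$$
S_N:=\sum_{n=-N}^{-1}(\xi_n-1),\qquad M_N:=\max(S_0,S_1,\dots,S_N),
$$
where $S_0:=0$. When $C>1$ is an upper bound for all $\xi_n$, we write $c:=C-1$. As usual, $x^+:=\max(x,0)$.

The motivating example is as follows. A *nonconformity e-measure* measurably assigns to every sequence of observations $z_1,\dots,z_n$ nonnegative scores $\alpha_1,\dots,\alpha_n$ with average at most 1, in such a way that permuting the observations permutes the scores accordingly. The associated *conformal e-predictor* returns the last score, $f(z_1,\dots,z_n):=\alpha_n$. It is *admissible* if the average is always 1.

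Let $Z_1,Z_2,\dots$ be exchangeable (for example, IID) observations, and set $E_n:=f(Z_1,\dots,Z_n)$. Let $\mathcal F_n$ consist of the events $\{(Z_1,Z_2,\dots)\in H\}$ with $H$ measurable and invariant under permutations of the first $n-1$ coordinates. These $\sigma$-algebras decrease, and $E_n$ is $\mathcal F_n$-measurable.

If $B\in\mathcal F_{n+1}$ and $\alpha_1,\dots,\alpha_n$ are the scores of $Z_1,\dots,Z_n$, swapping $Z_i$ and $Z_n$ shows that $\mathbb E(E_n1_B)=\mathbb E(\alpha_i1_B)$. Averaging over $i$ gives $\mathbb E(E_n\mid\mathcal F_{n+1})\le1$. Hence
$$
(\xi_n,\mathcal G_n):=
\begin{cases}
(E_{-n},\mathcal F_{-n})&\text{if }n<0,\\
(1,\mathcal F_1)&\text{if }n\ge0
\end{cases}
\tag{1}
$$
is an e-flow, and it is exact when $f$ is admissible.

## 3 Backward law of the iterated logarithm

**Proposition 1** (Vovk [13]). *Let $C>1$. Every e-flow bounded by $C$ satisfies*
$$
\limsup_{N\to\infty}\frac{S_N}{\sqrt{N\ln\ln N}}\le\sqrt{2(C-1)}\quad\text{a.s.}
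\tag{2}
$$
*For some e-flow bounded by $C$, equality holds in (2) almost surely.*

We need one lemma.

**Lemma 2.** *For every e-flow bounded by $C>1$, every $N\ge1$, and every $t>0$,*
$$
\mathbb E\cosh(tM_N)\le\exp\left(\tfrac12Nct^2e^{tC}\right).
$$

*Proof.* Set $W_{-N-1}:=0$ and
$$
W_n:=(W_{n-1}+\xi_n-1)^+,\qquad n=-N,\dots,-1.
$$
By induction, $W_n$ is the largest of the sums $\sum_{i=j}^n(\xi_i-1)$ with $-N\le j\le n+1$, the last of which is empty. So $W_n$ is $\mathcal G_n$-measurable and $W_{-1}=M_N$.

For fixed $w$, the function $g(x):=\cosh\bigl(t(w+x-1)^+\bigr)$ is convex and nondecreasing. On $[0,C]$ it therefore lies below its chord $g(0)+x\,(g(C)-g(0))/C$, whose slope is nonnegative. Take $w:=W_{n-1}$ and $x:=\xi_n$. Using first $\mathbb E(\xi_n\mid\mathcal G_{n-1})\le1$ and then $\cosh(u^+)\le\cosh u$, we obtain
$$
\mathbb E\bigl(\cosh(tW_n)\mid\mathcal G_{n-1}\bigr)
\le\frac{c\,g(0)+g(C)}{C}
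\le\frac{c\cosh(tw-t)+\cosh(tw+tc)}{C}.
\tag{3}
$$
Since $\cosh''=\cosh$ and $\cosh(u+s)\le e^{|s|}\cosh u$, Taylor's formula gives
$$
\cosh(u+h)\le\cosh u+h\sinh u+\tfrac12h^2e^{tC}\cosh u,\qquad |h|\le tC.
$$
Apply this in (3) with $u=tw$ and $h\in\{-t,tc\}$. The linear terms cancel, and $(c+c^2)/C=c$, so that
$$
\mathbb E\bigl(\cosh(tW_n)\mid\mathcal G_{n-1}\bigr)\le\left(1+\tfrac12ct^2e^{tC}\right)\cosh(tW_{n-1}).
$$
Now take expectations, iterate from $\cosh(tW_{-N-1})=1$, and use $1+x\le e^x$. ∎

*Proof of Proposition 1.* Fix $r>1$, and for $k\ge2$ set
$$
t_k:=\sqrt{\frac{2\ln k}{cr^k}},\qquad x_k:=r\sqrt{2cr^k\ln k}.
$$
Since $\cosh u\ge e^u/2$, Markov's inequality and Lemma 2 give
$$
\mathbb P\left(M_{\lfloor r^k\rfloor}\ge x_k\right)
\le2\exp\left(-t_kx_k+\tfrac12r^kct_k^2e^{t_kC}\right)
=2k^{-2r+\exp(t_kC)}.
$$
The last exponent tends to $1-2r<-1$. By the Borel–Cantelli lemma, almost surely $M_{\lfloor r^k\rfloor}<x_k$ for all large $k$. Thus, for all large $N$, with $k$ defined by $r^{k-1}<N\le r^k$,
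$$
S_N<x_k\le r^{3/2}\sqrt{2cN\ln k}.
$$
As $\ln k\sim\ln\ln N$, letting $r\downarrow1$ along a sequence proves (2).

For equality, let the $\xi_n$ be independent, equal to $C$ with probability $1/C$ and to 0 otherwise, and let $\mathcal G_n:=\sigma(\xi_i:i\le n)$. They have mean 1 and variance $c$, so equality in (2) is Khinchin's law for a biased coin [4]. This is also the example used in [13]; a proof is given in Appendix A. ∎

*Remark 3.* Appendix A of [13] ends with a variant (Proposition 21) that is not used in that paper. It asserts that, for a bounded martingale difference $(\eta_n,\mathcal G_n)_{n\in\mathbb Z}$, the sums
$$
S_N:=\sum_{n=-N}^{-1}\eta_n,\qquad A_N:=\sum_{n=-N}^{-1}\mathbb E(\eta_n^2\mid\mathcal G_{n-1})
$$
satisfy $\limsup_N S_N/\sqrt{2A_N\ln\ln A_N}=1$ a.s. whenever $A_N\to\infty$ a.s. We do not reprove this variant, because it fails without a further assumption, as the following example shows.

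Let the filtration be generated by independent fair signs $\epsilon_n$, $n\in\mathbb Z$. Starting from $N_0:=0$, set $\ell_k:=2N_{k-1}+1$. Choose $N_k$ so large that the block $\{-N_k,\dots,-N_{k-1}-1\}$ contains $\ell_k$ consecutive plus signs with probability at least $1-2^{-k}$. Reading this block from left to right, set $\eta_n:=\epsilon_n$ up to and including the step that completes the first such run, and $\eta_n:=0$ afterwards. For $n\ge0$ set $\eta_n:=0$.

This is a bounded martingale difference, and $A_N\to\infty$ because each block contributes at least 1. Almost surely the run occurs for all large $k$. If it starts at $-N$, then $S_N\ge\ell_k-N_{k-1}\ge\ell_k/2$ and $A_N\le\ell_k+N_{k-1}\le2\ell_k$. Hence $S_N\ge A_N/4$ infinitely often, and the upper limit is $\infty$.

## 4 Time-wise validity of conformal e-predictors

Proposition 1 yields the two almost sure statements of [13, Sect. 3].

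**Corollary 4.** *Suppose the observations are exchangeable and the conformal e-predictor $f$ is bounded by $C$. Then*
$$
\limsup_{N\to\infty}\sqrt{\frac{N}{\ln\ln N}}\left(\frac1N\sum_{n=1}^NE_n-1\right)\le\sqrt{2(C-1)^+}\le\frac{C}{\sqrt2}\quad\text{a.s.}
$$
*In particular, $\limsup_N\frac1N\sum_{n=1}^NE_n\le1$ a.s. If $f$ is admissible, these averages converge to 1 a.s.*

*Proof.* The first inequality is trivial for $C\le1$, and for $C>1$ it is (2) for the e-flow (1). The second follows from $(C-2)^2\ge0$. If $f$ is admissible, take $C>1$ without loss of generality. Since (1) is exact, $(C-\xi_n)/c$ is also a bounded e-flow, and (2) applied to it gives $\liminf_N\frac1N\sum_{n=1}^NE_n\ge1$ a.s. ∎

## 5 Conclusion

Working with the maximum of the backward sums simplifies the proof in three ways:

- Only an upper estimate is needed. There is one sequence of exceptional events and no remainder between consecutive points of the geometric grid.
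- There is no reduction to exact e-flows, because the chord used in (3) has nonnegative slope.
- No exponential or maximal inequality is imported. The one-step calculation in Lemma 2 replaces the results of Stout, Bhatia–Davis, and Ville used in [13], and it does the work for which [6] uses Freedman's inequality.

In view of Remark 3, it would be interesting to know which random normalizations are allowed in the backward law.

## Appendix A: Optimality of the constant

This appendix proves the lower bound for the biased coin in Proposition 1. The argument is the standard change of measure, which goes back to Cramér, and is included only for completeness. The variables $\eta_n:=\xi_n-1\in\{-1,c\}$ are IID with mean 0 and variance $c$.

Fix $a\in(0,1)$ and an integer $r\ge2$. For $k\ge2$, the increment $D_k:=S_{r^k}-S_{r^{k-1}}$ is a sum of $m_k:=r^k-r^{k-1}$ of the $\eta_n$. Set
$$
y_k:=\sqrt{2cm_k\ln k},\qquad s_k:=\frac{ay_k}{cm_k},\qquad L_k:=\prod_n(1+s_k\eta_n),
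$$
where the product is over the indices occurring in $D_k$. Since $s_k\to0$, for large $k$ the variable $L_k$ is the density with respect to $\mathbb P$ of a probability measure $\mathbb Q_k$.

Under $\mathbb Q_k$ these $\eta_n$ are IID with mean $cs_k$, and $\ln(1+s_k\eta_n)$ has mean
$$
\mathbb E\bigl((1+s_k\eta_n)\ln(1+s_k\eta_n)\bigr)=\tfrac12cs_k^2+O(s_k^3).
$$
So, under $\mathbb Q_k$:

- $D_k$ has mean $ay_k$ and variance $O(m_k)=o(y_k^2)$;
- $\ln L_k$ has mean $(a^2+o(1))\ln k$ and variance $O(m_ks_k^2)=O(\ln k)$.

By Chebyshev's inequality, for all large $k$,
$$
\mathbb P(D_k\ge a^2y_k)\ge\frac1k\,\mathbb Q_k(D_k\ge a^2y_k,\ L_k\le k)\ge\frac1{2k}.
$$
The $D_k$ are independent under $\mathbb P$, so by the second Borel–Cantelli lemma $D_k\ge a^2y_k$ infinitely often a.s.

The e-flow $(C-\xi_n)/c$ is bounded by $1+1/c$ and has backward sums $-S_N/c$. Applying the upper bound (2) to it gives $\liminf_N S_N/\sqrt{2cN\ln\ln N}\ge-1$ a.s. Since $S_{r^k}=D_k+S_{r^{k-1}}$ and $\ln\ln r^k\sim\ln k$, we conclude that
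$$
\limsup_{k\to\infty}\frac{S_{r^k}}{\sqrt{2cr^k\ln\ln r^k}}\ge a^2\sqrt{1-\frac1r}-\frac1{\sqrt r}\quad\text{a.s.}
$$
Letting $a\uparrow1$ and $r\to\infty$ along sequences shows that (2) is an equality for this e-flow. ∎

## Appendix B: Optimality under the observed log criterion

The efficiency result [13, Sect. 7, Proposition 15] is proved there by optimizing first for each object and then across objects. One application of Gibbs's inequality suffices, as in the usual proof that likelihood ratios are log-optimal e-variables [10, 11].

Let $\mathbf X$ and $\mathbf Y$ be finite sets with $|\mathbf Y|\ge2$. Let $P$ be an everywhere positive probability measure on $\mathbf X\times\mathbf Y$, with marginal $P_{\mathbf X}$ and conditional distributions $P_x$. We set $\ln0:=-\infty$.

**Proposition 5** (Vovk [13]). *Among the functions $A\ge0$ with $\int A\,\mathrm dP\le1$, the criterion*
$$
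J(A):=\sum_{x,y}P(x,y)\sum_{y'\ne y}\ln A(x,y')
$$
*has the unique maximizer*
$$
A^*(x,y):=\frac{1-P_x(y)}{(|\mathbf Y|-1)P_x(y)}.
$$

*Proof.* We have $\int A^*\,\mathrm dP=1$ because $\sum_y(1-P_x(y))=|\mathbf Y|-1$. The coefficient of $\ln A(x,y)$ in $J(A)$ is $P_{\mathbf X}(x)(1-P_x(y))=(|\mathbf Y|-1)A^*(x,y)P(x,y)$. Therefore, by $\ln u\le u-1$,
$$
\frac{J(A)-J(A^*)}{|\mathbf Y|-1}=\int A^*\ln\frac{A}{A^*}\,\mathrm dP\le\int(A-A^*)\,\mathrm dP\le0,
$$
and the first inequality is strict unless $A=A^*$. ∎
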